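# SPARSE SIR WITH NEARLY NORMAL SLICES: OPTIMAL RATES AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theory of Tan, Shi and Yu (2020) for sparse sliced inverse regression (SIR) takes the predictors to be normal within each slice. We determine the price of relaxing this assumption. Let the slices be within average Kullback–Leibler divergence $\delta$ of normal laws, and let $\lambda$, assumed to be below a small constant, measure the SIR signal in the central subspace. We take the predictors to be sub-Gaussian, the number of slices to be fixed, and the slice probabilities and covariances to be bounded below. For one $s$-sparse direction, with $2\le s\le p/2$, the minimax rate is
$$\Big\{\frac{s\log(ep/s)}{n\lambda}+\frac{\delta^2}{\lambda}\Big\}\wedge1$$
for every $\delta$ and under four standard losses. The population sparse SIR direction can have loss of order $(\delta/\lambda)\wedge1$, so SIR is not optimal. With two or more directions the displayed rate holds for $\delta\le c\lambda$, but for $\delta\ge C\lambda$ the minimax error stays away from zero at every sample size. The upper bounds are attained in polynomial time by estimators that use $s$ but neither $\lambda$ nor $\delta$.

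*Key words and phrases.* Sliced inverse regression, minimax rate, model misspecification, double robustness, sparsity.

## 1. Introduction

Sufficient dimension reduction looks for a $p\times d$ matrix $\beta$, with $d$ as small as possible, such that
$$Y\perp\!\!\!\perp X\mid\beta'X.$$
The span of $\beta$ is the central subspace. SIR (Li (1991)) estimates it from the means of $X$ within slices of the response, and is valid when $\mathbb E(X\mid\beta'X)$ is linear.

Minimax rates for sparse $\beta$ are known in models where this linearity is exact. Lin et al. (2021) and Huang, Tian and Lin (2023) treat multiple index models. Tan, Shi and Yu (2020) treat the inverse model of Cook and Forzani (2009), in which $X$ is normal within each slice. Their Remark 3 observes that a lower bound carries over to any larger, nonnormal class. This leaves open whether the rate can still be attained there, and what replaces it if it cannot.

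Two lines of work concern departures from such models. The first bounds the bias of moment estimators by a quantity of first order in the departure; see Duan and Li (1991) and, in high dimensions, Goldstein and Wei (2019). The second removes the bias in fixed dimension by modelling or smoothing nuisance functions; see Li and Dong (2009) and Ma and Zhu (2012). That correctness of either the link or the design model can suffice for consistency goes back to Li and Duan (1989), and is explicit in Ma and Zhu (2012).

For scalar functionals, lower bounds involving the product of two nuisance errors were obtained by Robins et al. (2009), Balakrishnan, Kennedy and Wasserman (2023) and Jin, Mackey and Syrgkanis (2025). In those problems the conditioning variable is given, whereas here it is the object to be estimated. We know of no published minimax rate for the central subspace over a neighborhood of the normal slice model.

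### 1.1. Loss functions

Let $\Sigma=\mathrm{Cov}(X)$ and $\beta'\Sigma\beta=I_d$. For a $p\times d$ matrix $B$ of rank $d$, let $P_B$ be the orthogonal projection onto its span. We use the general, projection, prediction and correlation losses of Tan, Shi and Yu (2020):
$$L_G=\|BB'-\beta\beta'\|_F^2,\qquad L_P=\|P_B-P_\beta\|_F^2,\qquad L_X=\inf_{W\in\mathbb O(d)}\|\Sigma^{1/2}(B-\beta W)\|_F^2,$$
$$L_\rho=1-d^{-1}\mathrm{Tr}\{(B'\Sigma B)^{-1}B'\Sigma\beta\beta'\Sigma B\}.$$
The symbol $L(B,\beta)$ stands for any one of the four.

### 1.2. Main contributions

Put
$$\epsilon^2=\frac{s\log(ep/s)}n .$$
Over the class of Section 3.1, and under condition (C) there, the minimax rate is as follows.

| | $\delta\le c\lambda$ | $\delta\ge C\lambda$ |
|---|---|---|
| $d=1$ | $\{(\epsilon^2+\delta^2)/\lambda\}\wedge1$ | $\{(\epsilon^2+\delta^2)/\lambda\}\wedge1$ |
| $d\ge2$ | $\{(\epsilon^2+\delta^2)/\lambda\}\wedge1$ | $1$ |

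For $d=1$ the formula also holds between the two columns. There are three consequences.

First, nonnormality imposes an error of order $(\delta^2/\lambda)\wedge1$ that no sample size removes, even though $Y\perp\!\!\!\perp X\mid\beta'X$ holds exactly.

Second, this error is much smaller than the bias of SIR, which can be of order $(\delta/\lambda)\wedge1$. For one direction, the optimal estimator keeps the normal-theory rate up to $\delta\asymp\epsilon$, whereas the bias of SIR reaches that rate already at $\delta\asymp\epsilon^2$. If $\lambda\ll\delta\ll\sqrt\lambda$, the SIR direction can be nearly orthogonal to $\beta$, and yet $\beta$ can be estimated consistently in polynomial time.

Third, multiple index models behave differently. As $\delta$ moves from $c\lambda$ to $C\lambda$, their large-sample minimax error jumps from order $\lambda$ to order one.

### 1.3. Organization of the paper

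Section 2 introduces the measure of nonnormality, and Section 3 states the lower bounds. Section 4 gives an optimal estimator for $\delta\le c\lambda$. Section 5 removes this restriction when $d=1$. Section 6 discusses what remains open. All proofs are in the Appendix.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_j$ for the $j$th singular value, and $\mathrm{KL}$ for Kullback–Leibler divergence. A matrix is $k$-sparse if it has at most $k$ nonzero rows. The Euclidean norm of the $s$ largest entries of $x$ in absolute value is $\|x\|_{(s)}$. Sample averages are denoted by $\mathbb E_n$, and sample covariances use the sample size as divisor. The number of slices $H$, the dimension $d\le H-1$ and the constants $m,\kappa>1$ below are fixed. The positive constants $c,C$ depend only on them and on fixed tuning constants, and may change from line to line.

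## 2. A formulation of sparse SIR beyond normality

### 2.1. SIR revisited

From now on $Y\in[H]$ is the slice label. Let $\pi_h=\mathbb P(Y=h)$, and let $\mathbb P_h$, $\mu_h$ and $\Sigma_h$ be the law, mean and covariance of $X$ in slice $h$. With $M=\mathrm{Cov}\{\mathbb E(X\mid Y)\}$, the sparse SIR directions are
$$\beta_{\rm SIR}\in\operatorname{argmax}\{\mathrm{Tr}(B'MB):B'\Sigma B=I_d,\ B\text{ is }s\text{-sparse}\}.\tag1$$
This is the population target of the estimators of Tan, Shi and Yu (2020).

### 2.2. Distance from normality

We measure nonnormality by the average negentropy of the slices,
$$J(\mathbb P)=\sum_{h=1}^H\pi_h\,\mathrm{KL}\{\mathbb P_h\,\|\,N(\mu_h,\Sigma_h)\}.$$
Matching moments minimizes the divergence to a normal law. Hence $J(\mathbb P)$ is the minimum of $\mathrm{KL}(\mathbb P\|\mathbb Q)$ over all laws $\mathbb Q$ with normal slices.

When $Y\perp\!\!\!\perp X\mid\beta'X$, normal slices have two consequences: $\mathbb E(X\mid\beta'X)$ is linear, and the log odds of the slices are quadratic in $\beta'X$. If $J(\mathbb P)\le\delta$, the conditional mean and the slice probabilities each differ from these forms by $O(\sqrt\delta)$ in $L^2$. SIR uses only the first fact. The optimal estimator uses both, and its bias is the product of the two errors.

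## 3. Minimax lower bounds

### 3.1. Parameter space

Let $\mathcal P=\mathcal P(s,p,d,\lambda,\delta)$ consist of the pairs $(\mathbb P,\beta)$ satisfying the following conditions.

- **(A1)** $Y\perp\!\!\!\perp X\mid\beta'X$, where $\beta\in\mathbb R^{p\times d}$ is $s$-sparse and $\beta'\Sigma\beta=I_d$.
- **(A2)** The eigenvalues of $\beta'M\beta$ lie in $[\lambda,\kappa\lambda]$.
- **(A3)** $\pi_h\ge1/m$ and $\Sigma_h\succeq I/m$ for all $h$, and $\mathbb E\exp[\{v'(X-\mathbb EX)\}^2/m^2]\le2$ for all unit vectors $v$.
- **(A4)** $J(\mathbb P)\le\delta$.

We observe $n$ independent draws from $\mathbb P$. No smoothness is assumed. For $\delta=0$ this is, up to the value of $m$, the model of Tan, Shi and Yu (2020), with their coverage assumption made explicit and with lower bounds on $\pi_h$ and $\Sigma_h$ added.

If $d=1$ or $\delta\le c\lambda$, then $\mathrm{span}(\beta)$ is the central subspace whenever the latter exists. Indeed, $M\ne0$ excludes the zero subspace. If a nonzero proper subspace were sufficient, Lemma 2 below would give $b\in\mathrm{span}(\beta)$ with $b'\Sigma b=1$ and $b'Mb\le C\delta$, contrary to (A2).

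### 3.2. Lower bounds

The results of this subsection assume
$$d+1\le s\le p/2,\qquad m\ge m_0(H),\qquad 0<\lambda\le\lambda_0(H,\kappa),\tag C$$
where $m_0$ is a sufficiently large constant and $\lambda_0$ a sufficiently small one. Infima are over all estimators of rank $d$.

**THEOREM 1 (Lower bound).** *Under* (C), *for every $n\ge1$ and $\delta\ge0$,*
$$\inf_{\widehat\beta}\sup_{\mathcal P}\mathbb P\Big\{L(\widehat\beta,\beta)\ge c\Big(\frac{\epsilon^2+\delta^2}\lambda\wedge1\Big)\Big\}\ge\frac14 .$$

The new term is $\delta^2/\lambda$. Tilting a direction by an angle $\varphi$ leaves a residual correlation $\rho\asymp\sqrt\lambda\,\varphi$ between $X$ and $Y$. We explain this correlation by a latent variable, at an information cost of order $\rho$, as in the common information of Wyner (1975). We then hide the latent variable in the fine structure of the tilted index, an idea used by Shah and Peters (2020) for conditional independence testing.

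**THEOREM 2 (Phase transition).** *Assume* (C), *$d\ge2$ and $\delta\ge C\lambda$ for a sufficiently large $C$. Then, for every $n\ge1$,*
$$\inf_{\widehat\beta}\sup_{\mathcal P}\mathbb P\{L(\widehat\beta,\beta)\ge c\}\ge\frac14 .$$
*This remains true if $\mathrm{span}(\beta)$ is required to be the central subspace.*

**PROPOSITION 1 (Bias of sparse SIR).** *Assume* (C), *$H=2$ and $d=1$. For every $\delta\ge0$ there is a member of $\mathcal P$ for which the solution of* (1) *is unique up to sign and*
$$L(\beta_{\rm SIR},\beta)\ge c\{(\delta/\lambda)\wedge1\}.$$

Every estimator that is consistent for (1) inherits this error as $n\to\infty$.

**REMARK 1.** At $\delta=0$ our rate has the factor $\lambda^{-1}$, as in Lin et al. (2021) and Huang, Tian and Lin (2023), and we do not claim this exponent as new. Theorem 1 of Tan, Shi and Yu (2020) has $\lambda^{-2}$, and we do not use it. Its construction has a slice of probability of order $\lambda$, which (A3) excludes as $\lambda\to0$. Also, the last display of its proof bounds $2\lambda^3+\lambda$ above by $2\sqrt2\lambda^2$, whereas the reverse inequality holds.

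## 4. Score-corrected sparse SIR estimator

### 4.1. Pilot estimator

All regressions below use iterative hard thresholding with an enlarged support, as in Jain, Tewari and Kar (2014). Let $\mathcal H_k$ keep the $k$ largest entries of a vector in absolute value, and put $k=\lceil\gamma_1s\rceil\wedge p$. For $z\in\mathbb R^p$, let $\mathrm{Reg}(z)$ be the result of $\lceil\gamma_1\log n\rceil$ iterations of
$$b\leftarrow\mathcal H_k\{b+(z-\widehat\Sigma b)/(2m^2)\},$$
started at zero. For a matrix, apply $\mathrm{Reg}$ to each column. To *normalize* $B$ is to replace it by $B(B'\widehat\Sigma B)^{-1/2}$.

Let $\Delta_h=\mathrm{Cov}(X,\mathbf 1\{Y=h\})$, with sample version $\widehat\Delta_h$, and set
$$\widehat\Gamma^0=\mathrm{Reg}(\widehat\Delta_1,\dots,\widehat\Delta_H),\qquad\widehat\sigma=\sigma_d(\widehat\Gamma^0).$$
The pilot $B^0$ is the normalized matrix of the $d$ leading left singular vectors of $\widehat\Gamma^0$. It is a version of sparse SIR.

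### 4.2. Score correction and upper error bound

Fix a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball. An *update* maps a normalized $B$ to $B^+$ in three steps.

*Step 1.* Put $U_i=B'(X_i-\bar X)$. Let $\widehat\pi_h,\widehat\nu_h,\widehat S_h$ be the slice proportions, means and covariances of the $U_i$. Let $\widehat{\mathbb Q}$ be the law of $(U,Y)$ with normal slices and these parameters, and put $\widehat q_h(u)=\widehat{\mathbb Q}(Y=h\mid U=u)$. Then
$$\nabla\log\frac{\widehat q_h}{\widehat q_1}(u)=K_h\binom1u,\qquad K_h=\big(\widehat S_h^{-1}\widehat\nu_h-\widehat S_1^{-1}\widehat\nu_1,\ \widehat S_1^{-1}-\widehat S_h^{-1}\big).$$

*Step 2.* With $G=G(B)=\sum_hK_hK_h'$, form the truncated and standardized score
$$\psi(u,y)=\chi(u)G^{-1/2}\nabla\log\widehat q_y(u)=\chi(u)\sum_hG^{-1/2}K_h\binom1u\{\mathbf 1\{y=h\}-\widehat q_h(u)\}.\tag2$$
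Let $\nabla\psi$ have $(i,j)$ entry $\partial\psi_j/\partial u_i$, and put $\widehat D=\mathbb E_n\nabla\psi(U,Y)$.

*Step 3.* Let $B^+$ be the normalization of
$$\widehat\Gamma=\mathrm{Reg}\big[\widehat{\mathrm{Cov}}\{X,\psi(U,Y)\}-\widehat\Sigma B\widehat D\big].\tag3$$

Like the refinement of Tan, Shi and Yu (2020), this is a sparse regression of a constructed response on $X$. The difference is that $\psi$ has nearly zero mean given the index. The derivative correction in (3) is that of Hyvärinen (1999) and Blanchard et al. (2006).

Let $\widehat\beta$ be the result of $\lceil\log_2n\rceil$ updates started at $B^0$.

**THEOREM 3 (Upper bound for $\widehat\beta$).** *Let $\gamma_1$ be a sufficiently large constant. If $\epsilon^2+\delta\le c\lambda$ for a sufficiently small $c$, then, uniformly over $\mathcal P$,*
$$L(\widehat\beta,\beta)\le C\,\frac{\epsilon^2+\delta^2}\lambda$$
*with probability at least $1-\exp\{-s\log(ep/s)\}$.*

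## 5. Refined estimator for a single index

### 5.1. Three-step estimator

Let $d=1$. When $\delta\gg\lambda$ there are two possibilities. If the first two moments of the index vary little across slices, SIR has small bias but the updates may be unstable. If they vary more, the updates work but the pilot may be nearly orthogonal to $\beta$. We therefore need a new starting point and a rule for choosing between the two estimators.

Split the sample into halves. The first is used only in Step (R1). Everything else, including $B^0$ and $\widehat\sigma$, is computed from the second.

*Step (R1).* For each $h$, solve the convex program
$$\min_b\ \|b\|^2+\epsilon\|b\|_1/\sqrt s\qquad\text{s.t.}\qquad\|\widehat\Sigma b-\widehat\Delta_h\|_{(s)}\le\gamma_2\epsilon .\tag4$$
Let $b_h$ be the solution scaled to unit length. Put $b_h=0$ if the solution is zero or does not exist.

*Step (R2).* Let $\widehat A_l=\mathbb E_n[(\mathbf 1\{Y=l\}-\widehat\pi_l)(X-\bar X)(X-\bar X)']$. Take the longest of the vectors $\mathrm{Reg}(\widehat\Delta_h)$ and $\mathrm{Reg}(\widehat A_lb_h)$, for $h,l\in[H]$. Normalize it and apply $\lceil\log_2n\rceil$ updates to obtain $B^\dagger$.

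*Step (R3).* Set $\widetilde\beta=B^\dagger$ if it is well defined and
$$\widehat\sigma\,\|P_{B^\dagger}-P_{B^0}\|\le\gamma_3\{\epsilon+G(B^\dagger)\}.\tag5$$
Otherwise set $\widetilde\beta=B^0$.

Program (4) resembles that of Cai and Liu (2011), but its purpose is only to keep a weak correlation with $\beta$. Step (R2) amplifies that correlation by a second-moment matrix, in the spirit of the iterative Hessian transformation of Cook and Li (2002).

### 5.2. Statistical guarantee

**THEOREM 4 (Upper bound for $\widetilde\beta$).** *Let $d=1$, and let $\gamma_1,\gamma_2,\gamma_3$ be sufficiently large constants, chosen in this order. If $\epsilon^2+\delta^2\le c\lambda$ for a sufficiently small $c$, then, uniformly over $\mathcal P$,*
$$L(\widetilde\beta,\beta)\le C\,\frac{\epsilon^2+\delta^2}\lambda$$
*with probability at least $1-\exp\{-s\log(ep/s)\}$.*

When $\epsilon^2+\delta^2>c\lambda$, any fixed orthonormal matrix attains the rate of order one. Theorems 1–4 therefore give the table of Section 1.2. Both estimators use $s,d,H$ and $m$, but not $\lambda$ or $\delta$. Both run in polynomial time, since the constraint in (4) can be checked by sorting and the proof needs that program solved only to accuracy $\epsilon^2$.

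## 6. Discussion

SIR is rate optimal when the slices are exactly normal, but it is more sensitive to nonnormality than it needs to be. The score correction replaces $\delta$ by $\delta^2$ in its error, and Theorem 1 shows that no further improvement in order is possible.

The contrast between Theorems 2 and 4 has a simple source. A positive SIR eigenvalue always shows that $Y$ depends on $X$. A second eigenvalue of order $\delta$ need not indicate a second relevant direction, since it can come from a slightly nonlinear dependence of an irrelevant predictor on the first index.

We have located the transition for $d\ge2$ only up to constants, and have not described the risk for $c\lambda<\delta<C\lambda$. We have also not treated unknown $s$ or growing $H$.

## APPENDIX: PROOFS

### A.1. Coordinates and loss functions

By (A3), $I/m\preceq\Sigma\preceq m^2I$. Complete $\beta$ to a square matrix $(\beta,\beta_\perp)$ with $\Sigma$-orthonormal columns. For any matrix $B$ with $p$ rows, write
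$$B=\beta B_T+\beta_\perp B_Z,\qquad B_T=\beta'\Sigma B,\qquad B_Z=\beta_\perp'\Sigma B,\qquad\theta(B)=\|B_Z\|.$$

**LEMMA 1.** *For $B\in\mathbb R^{p\times d}$ of rank $d$, $L\ge cL_P$. If $\|B'\Sigma B-I\|\le\eta\le1/2$, then $L_P\asymp\theta(B)^2$ and $L\le C\{\theta(B)^2+\eta^2\}$.*

*Proof.* We have $L_P\asymp\|(I-P_B)\beta\|_F^2$ and $dL_\rho=\min_A\|\Sigma^{1/2}(BA-\beta)\|_F^2$. Multiplying $BB'-\beta\beta'$, $B-\beta W$ and $BA-\beta$ on the left by $I-P_B$ proves the first claim.

Next, $\theta(B)=\min_A\|\Sigma^{1/2}(B-\beta A)\|\asymp\|(I-P_\beta)B\|\asymp L_P^{1/2}$. Since $\|B_T'B_T-I\|\le\eta+\theta(B)^2$, an orthogonal polar factor $W$ of $B_T$ satisfies $\|B-\beta W\|\le C\{\eta+\theta(B)\}$. Each loss is at most $C\|B-\beta W\|^2$. ∎

It therefore suffices to prove the lower bounds for $L_P$. In Sections A.2 and A.3 the base models have $Y$ uniform on $[H]$, and $\mu^2=\sqrt\kappa\,\lambda\le1$. We fix $f=(f_1,\dots,f_d)':[H]\to\mathbb R^d$ with $\mathbb Ef(Y)=0$ and $\mathrm{Cov}f(Y)=I_d$, which is possible because $d\le H-1$. The variables $N_1,N_2,\dots$ are standard normal, independent of each other and of $Y$.

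### A.2. Proof of Theorem 1

For an $s$-sparse orthonormal $O\in\mathbb R^{p\times d}$, let $\mathbb Q_O$ be the law with $X\mid Y\sim N(\mu Of(Y),I)$. It has $\beta=O/\sqrt{1+\mu^2}$, $\beta'M\beta=\mu^2I/(1+\mu^2)$ and $J=0$, so it belongs to $\mathcal P$ under (C). We prove the two terms of the bound separately.

*The sampling term.* The sparse Varshamov–Gilbert bound gives a set $\mathcal W$ of $(s-d)$-sparse unit vectors supported in $\{d+1,\dots,p\}$, with pairwise distances at least $c$ and $|\mathcal W|\ge4\vee e^{cn\epsilon^2}$. Put
$$O_w=(\sqrt{1-r^2}\,e_1+rw,e_2,\dots,e_d),\qquad r^2=\frac12\wedge\frac{\log|\mathcal W|}{8n\mu^2}.$$
The projection loss between $O_w$ and $O_{\tilde w}$ is at least $r^2\|w-\tilde w\|^2$. The divergence between the two samples is at most $2n\mu^2r^2\le\frac14\log|\mathcal W|$. By Fano's lemma, every estimator has loss at least $cr^2\ge c\{(\epsilon^2/\lambda)\wedge1\}$ with probability at least $1/4$ under one of these laws.

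*The nonnormality term.* Let $\delta>0$, $O_0=(e_1,\dots,e_d)$ and $\mathbb Q=\mathbb Q_{O_0}$. For a small constant $c_1\le1/2$, put
$$\rho=(\delta/2)\wedge c_1\mu,\qquad\sin\varphi=\rho/\mu,\qquad O=(e_1\cos\varphi+e_{d+1}\sin\varphi,e_2,\dots,e_d).$$
Let $T=O'X$ and $V=X_1\sin\varphi-X_{d+1}\cos\varphi$. The coordinates $X_{d+2},\dots,X_p$ remain independent standard normal noise throughout.

(1) *A latent variable.* Under $\mathbb Q$, the variable $V-\rho f_1(Y)$ is standard normal and independent of $(T,Y)$. We may therefore write
$$W=\rho f_1(Y)+\sqrt\rho\,N_1,\qquad V=W+\sqrt{1-\rho}\,N_2,$$
with $(N_1,N_2)$ independent of $(T,Y)$. The law $R_{t,w}$ of $(V,Y)$ given $(T,W)=(t,w)$ is a product measure. In terms of mutual information,
$$\mathbb E\,\mathrm{KL}\{R_{T,W}\,\|\,\mathbb Q(\cdot\mid T)\}=I(W;Y\mid T)+I(W;V\mid T,Y)\le\frac\rho2+\frac12\log\frac1{1-\rho}\le\frac{3\delta}4 .\tag6$$
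Here we used $I(W;Y\mid T)\le I(W;T,Y)\le\mathbb E\,\mathrm{KL}\{N(\rho f_1(Y),\rho)\|N(0,\rho)\}=\rho/2$.

(2) *Hiding it in the index.* Partition $\mathbb R^d$ into $\ell$ cells of equal probability under the law of $T$, and let $j(t)$ index the cell containing $t$. Let $\xi_1,\dots,\xi_\ell$ be independent uniform variables on $(0,1)$. Define $w_\xi(t)$ as the $\xi_{j(t)}$-quantile of $W$ given $T=t$.

Under $\mathbb P_\xi$, draw $T$ from its $\mathbb Q$-law, and then draw $(V,Y)$ from $R_{T,w_\xi(T)}$. For every $\xi$ this gives $Y\perp\!\!\!\perp X\mid O'X$ exactly.

If $T_1,\dots,T_n$ lie in different cells, the $w_\xi(T_i)$ are conditionally independent and have the same conditional laws as the $W_i$ under $\mathbb Q$. Hence
$$\mathrm{TV}(\mathbb E_\xi\mathbb P_\xi^n,\mathbb Q^n)\le n^2/\ell.\tag7$$

(3) *Membership in $\mathcal P$.* If $F(T,W)$ is integrable, then, as $\ell\to\infty$,
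$$\int F(t,w_\xi(t))\,\mathbb Q(dt)\longrightarrow\mathbb EF(T,W)\quad\text{in probability}.$$
For bounded $F$, the left side has the stated mean and has variance at most $\|F\|_\infty^2/\ell$. The general case follows by truncation in $L^1$.

Apply this to the divergence in (6). With probability tending to one, $J(\mathbb P_\xi)\le\mathrm{KL}(\mathbb P_\xi\|\mathbb Q)<\delta$. Apply it also to the slice probabilities, the first two slice moments of $(T,V)$, and the expectation of $\exp\{(\|T\|^2+V^2)/4\}$. These converge to their values under $\mathbb Q$, which gives (A3) for $m\ge m_0(H)$.

Take $\beta=O(O'\Sigma O)^{-1/2}$, which is $(d+1)$-sparse. The limiting eigenvalues of $\beta'M\beta$ lie between $\mu^2\cos^2\varphi/(1+\mu^2)$ and $\mu^2$. They are strictly inside $(\lambda,\kappa\lambda)$ for small $c_1$ and $\lambda_0$. Thus $(\mathbb P_\xi,\beta)\in\mathcal P$ with probability tending to one.

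(4) *Conclusion.* We have $\|P_O-P_{O_0}\|_F^2=2\sin^2\varphi$. Consider the event
$$\|P_{\widehat\beta}-P_{O_0}\|_F^2<\tfrac12\sin^2\varphi .$$
If its $\mathbb Q^n$-probability is at most $3/4$, the loss under $\mathbb Q$ is at least $\frac12\sin^2\varphi$ with probability at least $1/4$. Otherwise, by (7) and step (3), the event has probability at least $1/2$ under some $\mathbb P_\xi$ in the class, and on it the loss under $\mathbb P_\xi$ is at least $\frac12\sin^2\varphi$. Since $\sin^2\varphi\asymp(\delta^2/\lambda)\wedge1$, the proof is complete. ∎

### A.3. Proofs of Theorem 2 and Proposition 1

Define $v_h$ by $e^{-v_h/2}=1/2+f_d(h)/(4\sqrt H)$. Since $|f_d|\le\sqrt H$, we have $v_h\in[1/2,3]$. With $\bar v=\mathbb Ev_Y$, let
$$X_1=\mu\bar v^{1/2}f_1(Y)+v_Y^{1/2}N_1 .$$
Then
$$\mathbb E(\cos X_1\mid Y)=\cos\{\mu\bar v^{1/2}f_1(Y)\}\Big\{\frac12+\frac{f_d(Y)}{4\sqrt H}\Big\}.\tag8$$
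Coordinates not specified below are $X_j=N_j$.

*Proof of Theorem 2.* For $k\in\{d,d+1\}$ and $0<\eta\le\mu^2$, let $\mathbb P^{(k)}$ be the law with
$$X_j=\mu f_j(Y)+N_j\quad(1<j<d),$$
$$X_j=4\sqrt H\mu\cos X_1+\eta f_d(Y)\mathbf 1\{j=k\}+N_j\quad(j=d,d+1).$$
Then (A1) holds with $\mathrm{span}(\beta)=\mathrm{span}(e_1,\dots,e_{d-1},e_k)$. By (8), $\mathbb E(X_k\mid Y)-\mathbb EX_k=\mu f_d(Y)+O(\mu^2)$. Also $\Sigma=\mathrm{diag}(\bar v,1,\dots,1)+O(\mu)$ and $\Sigma_h=\mathrm{diag}(v_h,1,\dots,1)+O(\mu)$. The eigenvalues of $\beta'M\beta$ are therefore $\mu^2\{1+O(\mu)\}$, and (A2) and (A3) hold. Deleting the two cosine terms gives normal slices, so $J\le16H\mu^2\le\delta$.

To see that $\mathrm{span}(\beta)$ is the central subspace, note that the log density in slice $h$, up to terms free of $x$ or of $h$, is
$$-\frac{\{x_1-\mu\bar v^{1/2}f_1(h)\}^2}{2v_h}+\sum_{1<j<d}\mu f_j(h)x_j+\eta f_d(h)(x_k-4\sqrt H\mu\cos x_1).$$
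Suppose its derivative in a direction $a$ does not depend on $h$. The coefficient of $x_1$ in that derivative is $-a_1/v_h$, which forces $a_1=0$. Linear independence of $1,f_2,\dots,f_d$ then forces $a\perp\mathrm{span}(\beta)$. Since the densities are positive, every dimension reduction space contains $\mathrm{span}(\beta)$.

The two subspaces are at projection loss $2$, while the two samples have divergence $n\eta^2$. Taking $\eta$ small and applying the two-point bound finishes the proof. ∎

*Proof of Proposition 1.* Here $f_1=f_d$ takes the values $\pm1$. Let $X_2=\eta\cos X_1+N_2$ with $\eta^2=\delta\wedge1$. Then $\beta\propto e_1$, $\beta'M\beta=\mu^2/(1+\mu^2)$ and $J\le\eta^2/2$, and (A3) holds for large $m_0$.

We have $M=zz'$ with $z=\mathrm{Cov}\{X,f_1(Y)\}$. By (8), $z_1\asymp\mu$ and $z_2\asymp\eta$, and the other entries vanish. The vector $\Sigma^{-1}z$ is 2-sparse, so it spans the solution of (1). Its first two entries are proportional to
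$$(\Sigma_{22}z_1-\Sigma_{12}z_2,\ \Sigma_{11}z_2-\Sigma_{12}z_1).$$
Here $\Sigma_{11},\Sigma_{22}\asymp1$, and $\Sigma_{12}=\eta\,\mathbb E(X_1\cos X_1)=O(\eta\mu)$ because $x\cos x$ is odd. The first entry is thus $O(\mu)$ and the second is at least $c\eta$. Hence $L_P\ge c\eta^2/(\eta^2+\mu^2)$. ∎

### A.4. Lemmas for the upper bounds

The estimators are translation invariant, so assume $\mathbb EX=0$. Since $\lambda\le1$, the hypotheses of Theorems 3 and 4 allow us to take $\epsilon$ and $\delta$ below any fixed constant. Put
$$T=\beta'X,\qquad Z=\beta_\perp'X,\qquad\omega=\sqrt\delta+\epsilon .$$
Let $g_h(T)=\mathbb P(Y=h\mid T)$, and let $q_h(T)$ be the same probability under the normal slice law with the slice probabilities, means and covariances of $(T,Y)$. Let $r(T)=\mathbb E(Z\mid T)$. By (A1), $r(T)=\mathbb E(Z\mid T,Y)$.

**LEMMA 2.** *Assume* (A1), (A3), (A4) *and $\delta\le c$. On an extended probability space there is $N\sim N(0,I_{p-d})$, independent of $(T,Y)$, with*
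$$\mathbb E\|Z-N\|^2\le C\delta.$$
*Moreover, $\mathbb E\|r(T)\|^2\le C\delta$ and $\mathbb E\|g(T)-q(T)\|^2\le2\delta$.*

*Proof.* The last bound follows from data processing, the chain rule and Pinsker's inequality. The second follows from the first by conditioning on $T$.

For the first, we use the inequality of Talagrand (1996) for the quadratic Wasserstein distance: for every law $\Lambda$,
$$W_2^2\{\Lambda,N(a,V)\}\le2\|V\|\,\mathrm{KL}\{\Lambda\|N(a,V)\}.$$
Let $\Lambda_t$ be the law of $Z$ given $T=t$, which is the same in every slice. Let $\Phi_{h,t}$ be the corresponding conditional law under $N(\mu_h,\Sigma_h)$. It is normal, its mean is affine in $t$, and its covariance is constant with norm at most $1/\pi_h\le m$. Write $p_h$ for the density of $T$ in slice $h$. The chain rule gives
$$\sum_h\pi_h\int W_2^2(\Lambda_t,\Phi_{h,t})\,p_h(t)\,dt\le2m\delta.\tag9$$

The function $F_h(t)=W_2^2(\Phi_{h,t},\Phi_{1,t})$ is a nonnegative polynomial of degree at most two. By (9) and the triangle inequality, $\int(p_h\wedge p_1)F_h\le C\delta$. By Pinsker's inequality and (A3), each $p_h$ is within $C\sqrt\delta$ in $L^1$ of a normal density that is at least $c$ on the unit ball. Hence
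$$c\int_{\|t\|\le1}F_h-C\sqrt\delta\sup_{\|t\|\le1}F_h\le C\delta.$$
All norms on quadratic polynomials in $d$ variables are equivalent, so the coefficients of $F_h$ are $O(\delta)$ when $\delta$ is small. With (9), this gives $\mathbb EW_2^2(\Lambda_T,\Phi_{1,T})\le C\delta$.

Write $\Phi_{1,t}=N(a+At,V)$, and couple it optimally with $\Lambda_t$, independently of $Y$ given $T=t$. This yields a standard normal $N$, independent of $(T,Y)$, such that
$$C\delta\ge\mathbb E\|Z-a-AT-V^{1/2}N\|^2\ge\mathbb E\|Z-V^{1/2}N\|^2\ge\|I-V^{1/2}\|_F^2.$$
The second inequality holds because $Z$ and $N$ are centered and uncorrelated with $T$. The third compares standard deviations along the eigenvectors of $V$. The last expression equals $\mathbb E\|N-V^{1/2}N\|^2$, so the triangle inequality completes the proof. ∎

**LEMMA 3.** *Let $F(u,y,\vartheta)$ be $C$-Lipschitz in $(u,\vartheta)$, with $|F(0,y,\vartheta)|\le C$, where $\vartheta$ ranges over a bounded set of fixed dimension. For any fixed $C'$, with probability at least $1-e^{-C'n\epsilon^2}$,*
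$$\big|(\mathbb E_n-\mathbb E)\{(v_0+v'X)F(B'X,Y,\vartheta)\}\big|\le C''\epsilon$$
*for all $\vartheta$, all $|v_0|\le C$, and all $Cs$-sparse $v,B$ of norm at most $C$. Here $C''$ depends only on the preceding constants and $m,d$. The same holds when $B$ is one fixed, possibly dense, matrix of bounded norm.*

*Proof.* Fix the supports. The indices then form a bounded set of dimension $Cs$. A product of sub-Gaussian variables is sub-exponential, so the increments of the summand have sub-exponential norm at most $C$ times the distance between the indices. Apply Bernstein's inequality along a chain of $2^{-j}$-nets, whose log cardinalities are at most $Csj$. With probability at least $1-Ce^{-t}$, the supremum is at most
$$C\sum_{j\ge1}2^{-j}\Big\{\sqrt{\frac{sj+t}n}+\frac{sj+t}n\Big\}.$$
There are at most $e^{Cn\epsilon^2}$ choices of supports. Take $t$ to be a large multiple of $n\epsilon^2$. The argument for fixed $B$ is the same. ∎

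We first apply Lemma 3 to $F=\mathbf 1\{y=h\}$ and $F=u_j\mathbf 1\{y=h\}$. All overall and slice moments of order at most two are then estimated within $C\epsilon$ in $Cs$-sparse unit directions. In particular, every normalized $Cs$-sparse $B$ has $B'\Sigma B=I+O(\epsilon)$, and its fitted parameters $(\widehat\pi_h,\widehat\nu_h,\widehat S_h)$ lie in a fixed compact convex set of nondegenerate parameters.

Since $\|G^{-1/2}K_h\|\le1$, the last expression in (2) now places $\psi$ in a fixed smooth family with compact support and a compact parameter set. Thus $\psi$ and its first two derivatives are bounded by $C$, however small $G$ is. We apply Lemma 3 also to the entries of $\psi$ and $\nabla\psi$, including the centering $B'\bar X$ in $\vartheta$.

The rest of the proof takes place on these events. Expectations refer to a new observation, with all fitted quantities held fixed. Every iterate is $Cs$-sparse, because $\mathrm{Reg}$ returns $k$-sparse columns.

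**LEMMA 4.** *Let $\Gamma$ have a bounded number of columns and $\|\Gamma\|\le C$. If each column of $z-\Sigma\Gamma$ has $\|\cdot\|_{(s)}$-norm at most $C\epsilon$, then*
$$\|\mathrm{Reg}(z)-\beta\Gamma_T\|\le C(\epsilon+\|\Gamma_Z\|).$$

*Proof.* It suffices to treat one column. The vector $b^*=\beta\Gamma_T$ is $s$-sparse, and
$$e:=\|z-\widehat\Sigma b^*\|_{(s)}\le C(\epsilon+\|\Gamma_Z\|).$$
Consider an iteration from $b$ to $b^+=\mathcal H_k(x)$. Let $\mathcal S$ be the union of the retained set and the supports of $b$ and $b^*$. If $k<p$, at least $k-s$ retained entries of $x$ lie outside the support of $b^*$, and each is at least as large as every discarded entry. Therefore
$$\|b^+-b^*\|\le\{1+(\gamma_1-1)^{-1/2}\}\|(x-b^*)_{\mathcal S}\|,$$
which is trivial if $k=p$. The eigenvalues of $\widehat\Sigma_{\mathcal S\mathcal S}$ lie in $[1/(2m),2m^2]$, so
$$\|(x-b^*)_{\mathcal S}\|\le\{1-1/(4m^3)\}\|b-b^*\|+Ce.$$
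For large $\gamma_1$ this is a contraction, and the final error is at most $Ce+C/n$. ∎

Apply Lemma 4 to $\Gamma^0=\Sigma^{-1}(\Delta_1,\dots,\Delta_H)$. By (A1), (A2) and Lemma 2,
$$\sigma_d(\Gamma^0_T)\ge\sqrt{\lambda/m},\qquad\Gamma^0_Z=\mathbb E[r(T)\{g(T)-\pi\}'],\qquad\|\Gamma_Z^0\|\le C\sqrt\delta.\tag{10}$$
The leading left singular vectors of $\widehat\Gamma^0$ have the form $\widehat\Gamma^0A$ with $\|A\|=1/\widehat\sigma$. Hence
$$\widehat\sigma\,\theta(B^0)\le C(\epsilon+\|\Gamma_Z^0\|),\qquad\widehat\sigma\ge c\sqrt\lambda-C(\epsilon+\|\Gamma^0_Z\|).\tag{11}$$

**LEMMA 5 (One update).** *Let $B$ be normalized and $Cs$-sparse, with $\theta=\theta(B)\le1/2$. Suppose $G(B)\succeq\sigma^2I$, where $\sigma\ge C_1\omega$ for a sufficiently large $C_1$. Then $B^+$ is well defined and*
$$\theta(B^+)\le\theta/2+C(\epsilon+\delta)/\sigma\le1/2 .$$

*Proof.* Let $U=B'(X-\bar X)$, and let
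$$\Gamma=\Sigma^{-1}\mathbb E\{X\psi(U,Y)'\}-B\,\mathbb E\nabla\psi(U,Y).$$
By Lemma 3, Lemma 4 applies to (3) with this $\Gamma$. We bound $\Gamma_Z$ above and $\Gamma_T$ below.

(1) *Bias.* Put $U^0=B_T'T-B'\bar X$, so that $U=U^0+B_Z'Z$. With $N$ from Lemma 2, put $U^*=U^0+B_Z'N$. Write $\psi,\psi^0,\psi^*$ for the values of $\psi(\cdot,Y)$ at $U,U^0,U^*$. Gaussian integration by parts gives $\mathbb E\{N(\psi^*)'\}=B_Z\mathbb E\nabla\psi^*$. Therefore
$$\Gamma_Z=\mathbb E\{(Z-N)(\psi^0)'\}+\mathbb E\{(Z-N)(\psi-\psi^0)'\}+\mathbb E\{N(\psi-\psi^*)'\}+B_Z\mathbb E(\nabla\psi^*-\nabla\psi).$$
In $L^2$ we have $U-U^0=O(\theta)$ and $U-U^*=O(\theta\sqrt\delta)$. By the Cauchy–Schwarz inequality, applied in each unit direction, the last three terms are $O(\theta\sqrt\delta)$.

The first term equals $\mathbb E\{r(T)\mathbb E(\psi^0\mid T)'\}$. By (2),
$$\|\mathbb E(\psi^0\mid T)\|\le C\chi(U^0)\|g(T)-\widehat q(U^0)\|.$$
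The matrix $B_T$ has a bounded inverse, so $q(T)$ is the normal slice posterior at $U^0$ computed from the true slice parameters of $U^0$. These differ from the fitted parameters by $O(\theta+\epsilon)$. On the support of $\chi$ the posterior is Lipschitz in its parameters. Lemma 2 now shows that $\mathbb E(\psi^0\mid T)=O(\sqrt\delta+\theta+\epsilon)$ in $L^2$, and consequently
$$\|\Gamma_Z\|\le C\sqrt\delta\,(\sqrt\delta+\theta+\epsilon).\tag{12}$$

(2) *Signal.* By data processing, Pinsker's inequality and the moment bounds, the law of $(U,Y)$ is within $C\omega$ of $\widehat{\mathbb Q}$ in total variation. The functions $u\psi'$ and $\nabla\psi$ are bounded. Hence
$$B'\Sigma\Gamma=\mathbb E_{\widehat{\mathbb Q}}(U\psi'-\nabla\psi)+O(\omega).$$
The identity $\sum_h\widehat q_h(u)\psi(u,h)=0$ shows that $\mathbb E_{\widehat{\mathbb Q}}U\psi'=0$. Differentiating the same identity gives
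$$-\mathbb E_{\widehat{\mathbb Q}}\nabla\psi=\mathcal IG^{-1/2},\qquad\mathcal I=\mathbb E_{\widehat{\mathbb Q}}\{\chi(U)\nabla\log\widehat q_Y(U)\nabla\log\widehat q_Y(U)'\}.$$
Given $U=u$, the vector $\nabla\log\widehat q_Y(u)$ is the centered version of $K_Y\binom1u$, and $K_1=0$. On the unit ball, the $\widehat{\mathbb Q}$-density of $U$ and all the $\widehat q_h$ are bounded below. Thus, for every $a$,
$$a'\mathcal Ia\ge c\sum_h\int_{\|u\|\le1}\Big\{a'K_h\binom1u\Big\}^2du\ge c\,a'Ga .$$
Writing $\mathcal IG^{-1/2}=G^{1/2}(G^{-1/2}\mathcal IG^{-1/2})$, we obtain $\sigma_d(B'\Sigma\Gamma)\ge c\sigma-C\omega$. Since $B'\Sigma\Gamma=B_T'\Gamma_T+B_Z'\Gamma_Z$, it follows from (12) that $\sigma_d(\Gamma_T)\ge c\sigma$ for large $C_1$.

(3) *Conclusion.* Lemma 4 gives $\|\widehat\Gamma_Z\|\le C(\epsilon+\delta+\theta\sqrt\delta)$ and $\sigma_d(\widehat\Gamma)\ge c\sigma$. After normalization,
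$$\theta(B^+)\le C(\epsilon+\delta+\theta\sqrt\delta)/\sigma .$$
Both claimed inequalities follow for large $C_1$. ∎

### A.5. Proof of Theorem 3

By hypothesis, $\omega/\sqrt\lambda$ is as small as we wish. By (10) and (11), $\theta(B^0)\le1/2$.

Let $B$ be normalized and $Cs$-sparse with $\theta(B)\le1/2$. Lemma 2 gives
$$K_h\binom1{\widehat\nu_h}=\widehat S_1^{-1}(\widehat\nu_h-\widehat\nu_1)=\widehat S_1^{-1}B_T'\beta'(\mu_h-\mu_1)+O(\omega).$$
Also $\sum_h\beta'(\mu_h-\mu_1)(\mu_h-\mu_1)'\beta\succeq\beta'M\beta\succeq\lambda I$. Since the $\widehat\nu_h$ are bounded, it follows that $G(B)\succeq c\lambda I$.

Lemma 5 therefore applies at every iteration, with $\sigma=c\sqrt\lambda$. It gives
$$\theta(\widehat\beta)\le n^{-1}+C(\epsilon+\delta)/\sqrt\lambda,$$
and Lemma 1 completes the proof. ∎

### A.6. Proof of Theorem 4

Put
$$\alpha_h=\mathrm{Cov}(T,\mathbf 1\{Y=h\}),\qquad a_h=\mathrm{Cov}(T^2,\mathbf 1\{Y=h\}),$$
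$$\alpha=\max_h|\alpha_h|,\qquad\tau=\alpha\vee\max_h|a_h|.$$
Then $c\sqrt\lambda\le\alpha\le\tau\le C$. We begin with two bounds in terms of $\tau$.

The slice means and variances of $T$ differ across slices by $O(\tau)$. The log ratios of the corresponding normal densities are therefore $O\{\tau(1+t^2)\}$, and so $\|q(t)-\pi\|\le C\tau(1+t^2)$. By (10) and Lemma 2,
$$\|\Gamma_Z^0\|\le C\sqrt\delta\,(\tau+\sqrt\delta).\tag{13}$$

On compact sets of nondegenerate normal laws, the natural parameters and the first two moments are bi-Lipschitz functions of each other. Thus $G(B)^{1/2}$ is comparable to the largest difference across slices in the first two sample moments of $U$. Replacing $Z$ by $N$ shows that the covariances of $U$ and $U^2$ with $\mathbf 1\{Y=h\}$ are $B_T\alpha_h+O(\omega)$ and $B_T^2a_h+O(\omega)$. Hence, for every normalized $Cs$-sparse $B$,
$$cB_T^2\tau-C\omega\le G(B)^{1/2}\le C(\tau+\omega).\tag{14}$$

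Let $C_3$ be a large constant, to be chosen in Case 2 independently of $\gamma_3$. The constant $c$ in the theorem is chosen last.

*Case 1: $\tau<C_3\omega$.* By (11) and (13), $\widehat\sigma\ge c\sqrt\lambda$ and $\theta(B^0)\le C(\epsilon+\delta)/\sqrt\lambda$. If $B^\dagger$ is selected, then (14) gives $G(B^\dagger)\le C(\epsilon+\delta)$, and (5) gives $\|P_{B^\dagger}-P_{B^0}\|\le C(\epsilon+\delta)/\sqrt\lambda$. By Lemma 1, either output satisfies the claimed bound.

*Case 2: $\tau\ge C_3\omega$.* We show that Step (R2) starts within a constant angle of $\beta$, and that its result is selected.

(1) *The candidates.* Let $A_l=\mathbb E[(\mathbf 1\{Y=l\}-\pi_l)XX']$. For $\|b\|\le1$ and $\Gamma=\Sigma^{-1}A_lb$, replacing $Z$ by $N$ gives
$$\Gamma_T=a_lb_T+O(\sqrt\delta),\qquad\|\Gamma_Z\|\le C\sqrt\delta.\tag{15}$$
The $b_h$ are independent of the second half of the sample. The last assertion of Lemma 3 therefore gives $\|(\widehat A_l-A_l)b_h\|_{(s)}\le C\epsilon$ for all $h,l$, with the required probability. By Lemma 4, every candidate in Step (R2) is within $C\omega$ of its own $\beta\Gamma_T$. Hence there is a constant $C_2$ with the following property: if one candidate has $|\Gamma_T|\ge C_2\omega$, then the longest candidate has $\theta\le1/2$ after normalization.

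(2) *One candidate is long.* If $\alpha\ge C_2\omega$, one of the $\mathrm{Reg}(\widehat\Delta_h)$ qualifies. Suppose instead that $\alpha<C_2\omega$. Taking $C_3>C_2\vee1$, we have $\tau=|a_l|$ for some $l$. Choose $h$ with $|\alpha_h|=\alpha$. By (13),
$$\|\Delta_h\|\le C(\alpha+\tau\sqrt\delta)\le C\omega.$$

Let $b^*$ minimize $b'\Sigma b/2-b'\Delta_h+\epsilon\|b\|_1/\sqrt s$. Its optimality conditions give
$$\|\Sigma b^*-\Delta_h\|_{(s)}\le\epsilon,\qquad(b^*)'\Sigma b^*+\epsilon\|b^*\|_1/\sqrt s=(b^*)'\Delta_h\le C\|\Delta_h\|^2.$$
The vector $b^*$ is deterministic and bounded. By Lemma 3, applied to the first half of the sample, it is feasible for (4) when $\gamma_2$ is large. The solution $\widehat b$ of (4) thus satisfies
$$\|\widehat b\|^2+\epsilon\|\widehat b\|_1/\sqrt s\le C\|\Delta_h\|^2.\tag{16}$$

Split $\widehat b$ into blocks of $s$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|\widehat b\|+\|\widehat b\|_1/\sqrt s$. With the first-half covariance $\widehat\Sigma$, the sparse moment bounds and (16) give
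$$|\beta'(\widehat\Sigma-\Sigma)\widehat b|\le C(\epsilon+\|\Delta_h\|^2).$$
Combining this with the constraint in (4) and $\beta'\Delta_h=\alpha_h$, we obtain
$$|\beta'\Sigma\widehat b-\alpha_h|\le C(\epsilon+\omega^2)\le C(\epsilon+\delta)\le\alpha/2.$$
The last step uses $\epsilon^2+\delta^2\le c\lambda$. Hence $|(b_h)_T|\ge c\alpha/(\alpha+\tau\sqrt\delta)$.

By (15) and $\omega\sqrt\delta\le\epsilon+\delta$, the candidate $\mathrm{Reg}(\widehat A_lb_h)$ has
$$|\Gamma_T|\ge\frac{c\,\alpha\tau}{\alpha+\tau\sqrt\delta}-C\sqrt\delta\ \ge\ \omega\Big\{c\min\Big(C_3,\frac{\sqrt\lambda}{\epsilon+\delta}\Big)-C\Big\}.$$
The constants here do not depend on $C_3$. The right side is at least $C_2\omega$ once $C_3$ is large and the constant in the theorem is small.

(3) *Iteration and selection.* By (14), $G(B)\ge c\tau^2$ whenever $\theta(B)\le1/2$, provided $C_3$ is large. Lemma 5 then applies at every iteration, with $\sigma=c\tau$, and gives
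$$\theta(B^\dagger)\le C(\epsilon+\delta)/\tau\le C(\epsilon+\delta)/\sqrt\lambda.$$
Finally, $\widehat\sigma\le C(\alpha+\omega)\le C\tau$. By Lemma 1, (11) and (13),
$$\widehat\sigma\|P_{B^\dagger}-P_{B^0}\|\le C\widehat\sigma\{\theta(B^\dagger)+\theta(B^0)\}\le C(\epsilon+\tau^2)\le C\{\epsilon+G(B^\dagger)\}.$$
Thus (5) holds for large $\gamma_3$, so $\widetilde\beta=B^\dagger$, and Lemma 1 gives the bound.

Only a bounded number of events from Lemma 3 were used. Taking $C'$ large there gives the stated probability, here and in Theorem 3. ∎
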